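\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Wb}{\overline{\mathcal W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Optimization-Free Diffusion Model for Pure Ferromagnetic Phases -- A Shared-Noise Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
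A diffusion model can be trained by solving linear systems on small clusters of variables. We show that, for ferromagnetic laws with bounded spins, such models generate accurate samples far outside the perturbative regime. Our sampler runs a separate reverse diffusion on each cluster and drives all of them with the same noise. For translation-invariant fields on $\Z^D$, these diffusions recover the field exactly when it has completely positive entropy. This includes every translation-invariant pure phase at every temperature, and shows that each such phase is a factor of an i.i.d.\ field. When no geometry is given, every ferromagnetic law on $[-1,1]^d$ with bounded susceptibility is learned to any fixed per-coordinate Wasserstein error from $O(\log d)$ samples, which is the optimal order, in $O(d^2\log d)$ operations. With polynomial running time, one-sided continuity of the magnetization can replace bounded susceptibility. The constants are independent of the dimension but very large.
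\end{abstract}

\noindent\textbf{Keywords:} Diffusion models, Optimization-free methods, Cluster basis, Total positivity, Factors of i.i.d.

\section{Introduction}

A diffusion model adds noise to data and learns to run this process backward. Let $X\sim\rho$ take values in $[-1,1]^d$, let $B$ be an independent Brownian motion, and set
\begin{equation}\label{eq:obs}
Y(\tau)=\tau X+B(\tau),\qquad m(\tau,y)=\E[X\mid Y(\tau)=y].
\end{equation}
With $\tau=1/(e^{2t}-1)$, the process $x_t=Y(\tau)/\sqrt{\tau(1+\tau)}$ is the usual forward Ornstein--Uhlenbeck process, and its score is $(e^{-t}m-x_t)/(1-e^{-2t})$. Estimating the score is therefore the same as estimating the denoiser $m$. In these coordinates the reverse-time SDE is
\begin{equation}\label{eq:rev}
\dd Y=m(\tau,Y)\,\dd\tau+\dd W,\qquad Y(0)=0,
\end{equation}
which is Eldan's stochastic localization \cite{Eldan,Montanari}.

Khoo, Oster and Peng \cite{KOP} expand the score in eigenfunctions of the backward Kolmogorov operator that involve only a few variables each. The coefficients solve linear systems assembled from moments of the data. The method performs well in their experiments on Ginzburg--Landau chains. Their error analysis requires the density of $\rho$ relative to a base distribution to be uniformly close to one. This keeps the relative entropy between the two bounded, whereas for a chain with fixed coupling and a mean-field base it grows linearly in $d$. It is thus left open whether linear systems on small clusters can generate a large, strongly coupled system.

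We measure accuracy by the per-coordinate Wasserstein distance
\[
\Wb(\rho,\hat\rho)=\inf\ \frac1d\,\E\|X-\hat X\|_1 ,
\]
where the infimum is over couplings of $X\sim\rho$ and $\hat X\sim\hat\rho$. The standard analysis does not control this distance. By Girsanov's theorem, a small score error per coordinate gives $\KL(\rho\|\hat\rho)\le\eps d$. The law $\hat\rho=e^{-\eps d}\rho+(1-e^{-\eps d})\nu$ satisfies the same bound for every $\nu$. The underlying difficulty is that a learned trajectory leaves the region on which its score was fitted. We resolve this difficulty for ferromagnetic laws, a nonparametric class that contains the Ginzburg--Landau and Ising ferromagnets on every graph.

\subsection{Contributions}

All results concern ferromagnetic laws with spins in $[-1,1]$ (Assumption~\ref{ass:ferro}).
\begin{enumerate}
\item We keep the linear systems of \cite{KOP} and change the sampler. Each cluster runs the reverse diffusion of its own marginal, and the clusters interact only through a common Brownian motion.

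\item For translation-invariant fields on $\Z^D$, we prove that the cluster diffusions recover the field if and only if it has completely positive entropy (Theorem~\ref{thm:lattice}). The field is then a function of the noise driving its reverse SDE. This applies to every translation-invariant extremal Gibbs state of a ferromagnetic interaction, including critical states and states strictly between the minimal and the maximal one.

\item With no graph given, we learn every ferromagnetic law of bounded susceptibility to any fixed accuracy in $\Wb$, using $O(\log d)$ samples and $O(d^2\log d)$ operations (Theorem~\ref{thm:learn}). Every ferromagnet has susceptibility at most $\chi$ outside a set of uniform external fields of measure $2/\chi$. A polynomial-time variant needs only one-sided continuity of the magnetization.

\item We show that order $\log d$ samples are necessary. We also show that, without a further hypothesis, low-order moments known to fixed precision do not determine a ferromagnetic law in $\Wb$ (Proposition~\ref{prop:limits}).
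\end{enumerate}

\subsection{Related Work}

\quad\textbf{Local diffusion models:} Gottwald et al.\ \cite{GLMRT} analyze local scores for strongly log-concave laws with a known sparse graph, and interpret them as scores of marginals. The dependence of score locality on the phase of the data is studied in \cite{HLZG,ZG}. Xi \cite{Xi} controls local marginals of the output, assuming quasi-local reverse dynamics and a small score error along the generated trajectory. These works run one coupled SDE. Noise indexed by position has been used to make separately drawn tiles of one local generator agree \cite{NA}. We show that the generators of \emph{different marginals} agree under a common noise, and we need the score error only under the data distribution.

\textbf{Learning ferromagnets:} Learning to sample general Ising models is computationally hard under cryptographic assumptions \cite{RV}. For ferromagnets with fields of both signs, accurate sampling from known parameters is \#BIS-hard \cite{GJ}, so estimating the parameters does not by itself give a generator. Ferromagnetic restricted Boltzmann machines of bounded degree are learned in \cite{BKMM,Goel}. For totally positive Gaussians, order $\log d$ samples suffice in a per-coordinate symmetrized Stein loss \cite{SGJ}. Theorem~\ref{thm:learn} assumes neither a parametric form nor sparsity.

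\textbf{Factors of i.i.d.:} The maximal and minimal states of monotone spin systems are known to be factors of i.i.d.\ fields, by work of Ornstein and Weiss and of \cite{Adams,HJL}. Those proofs use monotone limits of boundary conditions, which do not reach intermediate states. For general Markov fields, completely positive entropy is not enough \cite{Hoffman}. To our knowledge, its sufficiency for all ferromagnetic fields is new. The connection between this property and learning from one long sample goes back to \cite{OW}.

\textbf{Tools:} Nam, Sly and Zhang \cite{NSZ} used \eqref{eq:rev} to construct factors of i.i.d.\ for Ising models on trees. El Alaoui et al.\ \cite{EEGP} used the FKG inequality to carry correlation decay along it. The idea of bounding influences by covariances, through a monotone encoding by independent variables, is due to Graham and Grimmett \cite{GG}. Lemma~\ref{lem:junta} adapts Friedgut's junta theorem \cite{Friedgut}, in the semigroup form of Bouyrie \cite{Bouyrie}, to Wiener space.

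\subsection{Organization}

Section~\ref{sec:idea} introduces the sampler, and Section~\ref{sec:impl} describes its training. Section~\ref{sec:lattice} treats lattice fields, and Section~\ref{sec:free} treats laws with no given geometry. Section~\ref{sec:concl} concludes. The appendices contain examples and the remaining proofs.

\section{Main Idea -- Driving Cluster Diffusions with One Noise}\label{sec:idea}

Let the coordinates be indexed by $[d]$ or by $\Z^D$. Define $Y$ by \eqref{eq:obs}, let $\mathcal F_\tau$ be its natural filtration, and put
\begin{equation}\label{eq:innov}
M_i(\tau)=\E[X_i\mid\mathcal F_\tau],\qquad W_i(\tau)=Y_i(\tau)-\int_0^\tau M_i(r)\,\dd r .
\end{equation}
The $W_i$ are continuous $\mathcal F$-martingales with brackets $\delta_{ij}\tau$, so they are independent $\mathcal F$-Brownian motions. In finite dimension $M(\tau)=m(\tau,Y(\tau))$, and \eqref{eq:innov} is the reverse SDE.

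A \emph{cluster} is a finite set $S$ of coordinates. Let $\rho^S$ be the law of $X_S$ and $m^S$ its denoiser. The Jacobian of $m^S$ is a posterior covariance matrix, so $m^S$ is $|S|$-Lipschitz in $y$. Fix a horizon $T>0$. For a continuous path $w$, define the \emph{cluster flow} $y$ and the \emph{cluster generator} $F^S$ by
\begin{equation}\label{eq:cluster}
y(\tau)=\int_0^\tau m^S(r,y(r))\,\dd r+w_S(\tau),\qquad F^S(w)=m^S(T,y(T)).
\end{equation}
Our sampler draws one Brownian motion $W$ and reads coordinate $i$ from $F^S(W)$, for a cluster $S$ that contains $i$. Each flow is a closed system of small dimension, so estimation errors cannot spread between clusters.

We must show that the outputs of different clusters fit together. Let $e^S(\tau)=M_S(\tau)-m^S(\tau,Y_S(\tau))$ be the error of the cluster denoiser under the data distribution, and set
\begin{equation}\label{eq:WS}
W^S(\tau)=Y_S(\tau)-\int_0^\tau m^S(r,Y_S(r))\,\dd r=W_S(\tau)+\int_0^\tau e^S(r)\,\dd r .
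\end{equation}
This is \eqref{eq:innov} for the marginal, so $W^S$ is a Brownian motion. The cluster flow that it drives is exactly $Y_S$. Hence $F^S(W^S)=\E[X_S\mid Y_S(T)]$, and comparison with the estimator $Y_i(T)/T$ gives
\begin{equation}\label{eq:exact}
\E\,|F^S_i(W^S)-X_i|\le T^{-1/2}\qquad(i\in S).
\end{equation}
Thus all clusters reproduce the same sample $X$ when each receives its own noise $W^S$. It remains to prove that $F^S$ changes little when $W^S$ is replaced by $W$. Gr\"onwall's inequality would lose a factor $e^{|S|T}$ here. For ferromagnets we prove two stability estimates that do not depend on $|S|$.

\section{Details for Implementing the Method}\label{sec:impl}

\subsection{Solving for the Score on One Cluster}\label{sec:solve}

Let $\hat\nu$ be the empirical law of the data on $S$. Define Hermite polynomials by
\begin{equation}\label{eq:hermite}
\exp\big(\langle x,y\rangle-\tau|x|^2/2\big)=\sum_\alpha \frac{x^\alpha}{\alpha!}H_\alpha(\tau,y).
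\end{equation}
Those with $|\alpha|\le n$ span the same space as the Ornstein--Uhlenbeck eigenfunctions of degree at most $n$. At each grid point $\tau_l=lT/J$ with $1\le l\le J$, and for each $j\in S$, we solve
\begin{equation}\label{eq:system}
G\,c^{(j)}=b^{(j)},\qquad G_{\alpha\beta}=\E_{\hat\nu}\big[(H_\alpha H_\beta)(\tau_l,Y(\tau_l))\big],\qquad b^{(j)}_\alpha=\tau_l^{|\alpha|}\,\E_{\hat\nu}[X_jX^\alpha].
\end{equation}
The matrix $G$ is positive definite. Since $\E H_\alpha(\tau,Y(\tau))=\tau^{|\alpha|}\E X^\alpha$, its entries are linear combinations of empirical moments. As in \cite{KOP}, no forward SDE is simulated.

Let $\hat m_l$ have coordinates $\sum_\alpha c^{(j)}_\alpha H_\alpha(\tau_l,\cdot)$, clipped to $[-1,1]$, and let $\hat m_0$ be the mean of $\hat\nu$. The learned generator is
\begin{equation}\label{eq:euler}
\hat y_0=0,\qquad \hat y_{l+1}=\hat y_l+\tfrac TJ\,\hat m_l(\hat y_l)+W_S(\tau_{l+1})-W_S(\tau_l),\qquad \hat F^S(W)=\hat m_J(\hat y_J).
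\end{equation}

\begin{lemma}\label{lem:finite}
For all $k$, $T$ and $\eps>0$ there are $n,J,q$ and $\zeta>0$ with the following property. If $|S|\le k$ and the moments of $\hat\nu$ and $\rho^S$ of degree at most $q$ differ by at most $\zeta$, then $\E|\hat F^S(W)-F^S(W)|\le\eps$.
\end{lemma}

The proof is in Appendix~\ref{app:finite}. It applies to all laws on the cube.

\subsection{Choosing the Clusters}\label{sec:choose}

On a lattice we use cubes. Otherwise we use one of two rules to attach a cluster $S_i\ni i$ to each coordinate.
\begin{itemize}
\item \emph{Covariance rule.} Let $\hat A_j$ consist of $j$ and the $L$ coordinates having the largest empirical covariance with $X_j$. Set $S_i=\bigcup_{j\in\hat A_i}\hat A_j$.
\item \emph{Comparison rule.} Let $\hat\Gamma_i(S,S')$ be the average of $|\hat F^S_i(W)-\hat F^{S'}_i(W)|$ over $N$ independent draws of $W$. Choose $S_i$ by enumeration, to minimize $\max_{|S'|\le k}\hat\Gamma_i(S,S\cup S')$ among the sets $S\ni i$ with $|S|\le k$.
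\end{itemize}

\begin{algorithm}[H]
\caption{Cluster diffusions with shared noise}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $N$ independent samples from $\rho$.
\State \textbf{Select clusters}: Choose $S_1,\dots,S_d$ by a rule from Section~\ref{sec:choose}.
\State \textbf{Train}: Solve \eqref{eq:system} for each cluster and each grid point.
\State \textbf{Generate}: Draw the grid increments of one Brownian motion $W$ in $\R^d$, and run \eqref{eq:euler} on every cluster.
\State \textbf{Output}: $\hat X=(\hat F_i^{S_i}(W))_{i\le d}$. Its law, given the trained model, is denoted by $\hat\rho$.
\end{algorithmic}
\end{algorithm}

\section{Error Estimation for Pure Phases on a Lattice}\label{sec:lattice}

For $\mathbf t\in[0,\infty)^d$ and $y\in\R^d$, let
\[
\rho_{\mathbf t,y}(\dd x)\ \propto\ \exp\Big(\sum_j \big(y_jx_j-t_jx_j^2/2\big)\Big)\rho(\dd x).
\]
This is the posterior law after coordinate $j$ has been observed for time $t_j$. Denote its mean by $m(\mathbf t,y)$ and its covariance by $\Sigma(\mathbf t,y)=\nabla_ym(\mathbf t,y)$. A scalar $\tau$ in place of $\mathbf t$ stands for $\tau\one$.

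\begin{assumption}\label{ass:ferro}
The law $\rho$ on $[-1,1]^d$ is \emph{ferromagnetic}: all entries of $\Sigma(\mathbf t,y)$ are nonnegative, for all $\mathbf t$ and $y$. A law on $[-1,1]^{\Z^D}$ is ferromagnetic if its finite marginals are.
\end{assumption}

Every multivariate totally positive (MTP$_2$) law on the cube satisfies the assumption; see Appendix~\ref{app:examples}. The class is closed under marginals, the tilts above, and weak limits. We use two properties of the flow, with inequalities between vectors read coordinatewise.

\begin{itemize}
\item[(P1)] \emph{Comparison.} Let $m$ be the denoiser of a ferromagnet. Suppose that $y$ and $y'$ have the same noise and have drifts $m(r,y)+u(r)$ and $m(r,y')+u'(r)$, where $u\le u'$. If $y\le y'$ initially, then $y\le y'$ at all later times. This follows from Gr\"onwall's inequality for $\|(y-y')^+\|_1$, because $m$ is increasing and Lipschitz.
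\item[(P2)] \emph{Martingale property.} If \eqref{eq:rev} is started from any point $y$ at any time $\tau$, then $m(r,Y(r))$ is a martingale. Indeed, the increments of the solution have the law of the observation process for the prior $\rho_{\tau,y}$, and $m(r,Y(r))$ is the corresponding posterior mean.
\end{itemize}

Our first stability estimate involves the variance of the denoiser at high noise and the excess score-matching loss of the cluster:
\[
v_S(\tau)=\frac1{|S|}\sum_{i\in S}\Var M_i(\tau),\qquad \mathcal E_S=\frac1{|S|}\,\E\int_0^T|e^S(r)|^2\,\dd r .
\]

\begin{lemma}\label{lem:glue}
If $\rho^S$ is ferromagnetic, then for every $\tau\in(0,T]$,
\[
\frac1{|S|}\,\E\|F^S(W)-F^S(W^S)\|_1\le 4\,v_S(\tau)^{1/4}+2\sqrt{\mathcal E_S/\tau}.
\]
\end{lemma}

\begin{proof}
All vectors are indexed by $S$. Write $k=|S|$, $m=m^S$ and $v=v_S(\tau)$. Let $\bar z$ denote the average of the coordinates of $z$, and put $a=\E\bar X$. Whatever the law of $X$, the variable $\bar X-\bar Y(\tau)/\tau$ is $N(0,1/(k\tau))$. We combine this fact with the entropy inequality
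\begin{equation}\label{eq:entropy}
\E_Pe^{\lambda Z}\le e^{\lambda^2/(2k\tau)}\ \text{ for all }\lambda>0\quad\Longrightarrow\quad \E_QZ\le\sqrt{\frac{2\KL(Q\|P)}{k\tau}} .
\end{equation}
Let $Y^1$ be the cluster flow driven by $W$, and let $Y^2=Y_S$. These processes have the same law. Let $Y^3$ be the cluster flow on $[\tau,T]$ driven by $W$ and started from $Y^2(\tau)$. For each process $Y^p$ write $f^p=m(T,Y^p(T))$. Then $\E\bar f^1=\E\bar f^2=\E\bar f^3=a$, and we must bound $\E\|f^1-f^2\|_1$.

\emph{Step 1: the error made before time $\tau$.} We have
\[
Y^1(\tau)-Y^2(\tau)=\int_0^\tau\big(m(r,Y^1(r))-M_S(r)\big)\dd r .
\]
Both terms in the integrand have mean $\E X$. Both have average coordinate variance at most $v$, since $M$ is a martingale and the first term has the law of $\E[M_S(r)\mid Y_S(r)]$. Let $U=Y^1(\tau)\vee Y^2(\tau)$. The two vectors have equal means, so
\[
\E\|U-Y^1(\tau)\|_1=\tfrac12\E\|Y^1(\tau)-Y^2(\tau)\|_1\le k\tau\sqrt v .
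\]
Draw $X'$ from $\rho^S_{\tau,U}$. The density of this law relative to $\rho^S_{\tau,Y^1(\tau)}$ is at most $\exp(2\|U-Y^1(\tau)\|_1)$. By convexity, the law of $(X',Y^1(\tau))$ has relative entropy at most $2k\tau\sqrt v$ with respect to that of $(X,Y(\tau))$. Since $\E\bar Y^1(\tau)/\tau=a$, \eqref{eq:entropy} gives
\[
\E\,\bar m(\tau,U)-a\le 2v^{1/4}.
\]
Let $Y^4$ be the cluster flow on $[\tau,T]$ driven by $W$ and started from the $\mathcal F_\tau$-measurable point $U$. By (P1), $f^4$ dominates $f^1$ and $f^3$. By (P2), $\E\bar f^4=\E\,\bar m(\tau,U)$. Therefore
\[
k^{-1}\E\|f^1-f^3\|_1\le 2(\E\bar f^4-a)\le4v^{1/4}.
\]

\emph{Step 2: the error made after time $\tau$.} By \eqref{eq:WS}, $\dd Y^2=(m(r,Y^2)+e^S)\,\dd r+\dd W$. Define $Y^5$ on $[\tau,T]$ by
\[
\dd Y^5=\big(m(r,Y^5)+(e^S)^+\big)\dd r+\dd W,\qquad Y^5(\tau)=Y^2(\tau).
\]
By (P1), $f^5$ dominates $f^2$ and $f^3$. The added drift is bounded and adapted. By Girsanov's theorem, the law of $Y^5$ has relative entropy at most $k\mathcal E_S/2$ with respect to the law of $Y_S$ on $[\tau,T]$.

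Consider the path functional $Z(y)=\bar m(T,y(T))-\bar y(\tau)/\tau$. The variable $Z(Y_S)$ is the conditional expectation of $\bar X-\bar Y(\tau)/\tau$ given the path of $Y_S$ up to time $T$. By Jensen's inequality it satisfies the hypothesis of \eqref{eq:entropy}. Hence $\E\bar f^5-a=\E Z(Y^5)\le\sqrt{\mathcal E_S/\tau}$, and
\[
k^{-1}\E\|f^2-f^3\|_1\le2(\E\bar f^5-a)\le2\sqrt{\mathcal E_S/\tau}.\qedhere
\]
\end{proof}

Now let $\rho$ be translation invariant on $[-1,1]^{\Z^D}$. Write $\Lambda_R=[-R,R]^D\cap\Z^D$ and $v(\tau)=\Var M_0(\tau)$. The field has \emph{completely positive entropy} if every nonconstant finite-valued factor of it has positive entropy per site. It is a \emph{factor of i.i.d.}\ if it has the law of a measurable, translation-equivariant function of an i.i.d.\ field.

We use two facts from ergodic theory \cite{RW}. First, factors of i.i.d.\ have completely positive entropy. Second, let $\xi$ be a finite-valued factor of a field with completely positive entropy, and let $\eps>0$. Then there is $\ell$ such that the Shannon entropy satisfies
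\begin{equation}\label{eq:RW}
\mathcal H(\xi_A)\ge|A|\big(\mathcal H(\xi_0)-\eps^2\big)
\end{equation}
for every finite set $A$ whose points are at mutual distance at least $\ell$.

\begin{theorem}\label{thm:lattice}
For a translation-invariant ferromagnetic law on $[-1,1]^{\Z^D}$, the following are equivalent.
\begin{enumerate}
\item[(a)] The field has completely positive entropy.
\item[(b)] $v(\tau)\to0$ as $\tau\to0$.
\item[(c)] For every $T>0$,
\[
\limsup_{R\to\infty}\ \frac1{|\Lambda_R|}\sum_{i\in\Lambda_R}\E\,|F_i^{\Lambda_R}(W)-X_i|\le T^{-1/2}.
\]
\item[(d)] $X$ is almost surely a translation-equivariant function of the noise $W$ in \eqref{eq:innov}.
\item[(e)] The field is a factor of i.i.d.
\end{enumerate}
All five hold if the tail $\sigma$-field of $X$ is trivial.
\end{theorem}

\begin{proof}
By martingale convergence, $m_0^{\Lambda_r}(\tau,Y_{\Lambda_r}(\tau))\to M_0(\tau)$ almost surely and in $L^2$ as $r\to\infty$. We take the upper limit of this sequence, and its translates, as our version of $M$. Then $(X,W)$ is jointly translation invariant. The error $\E|e_i^\Lambda(\tau)|^2$ decreases as $\Lambda$ grows. For fixed $r$, all but a vanishing fraction of the sites $i\in\Lambda_R$ satisfy $i+\Lambda_r\subset\Lambda_R$. Consequently
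\begin{equation}\label{eq:local}
|\Lambda_R|^{-1}\,\E|e^{\Lambda_R}(\tau)|^2\to0\quad\text{for each }\tau,\qquad\text{and hence}\qquad\mathcal E_{\Lambda_R}\to0 .
\end{equation}
We also use two standard bounds on the mutual information $\mathcal I$. The Gaussian channel satisfies $\mathcal I(X_\Lambda;Y_\Lambda(\tau))\le\tau|\Lambda|/2$. Pinsker's inequality gives $\Var\E[\xi\mid Z]\le2\,\mathcal I(\xi;Z)$ when $|\xi|\le1$.

(a)$\Rightarrow$(b). Round each $X_i$ to a point $\xi_i$ of a fixed finite grid in $[-1,1]$, with $|\xi_i-X_i|\le\eps$. Take $\ell$ from \eqref{eq:RW}, and split $\Lambda=\Lambda_R$ into its $\ell^D$ residue classes modulo $\ell$. For each class $A$, \eqref{eq:RW} and subadditivity of conditional entropy give
\[
\sum_{i\in A}\mathcal I(\xi_i;Y_\Lambda(\tau))\le\mathcal I(\xi_A;Y_\Lambda(\tau))+\eps^2|A|\le\tau|\Lambda|/2+\eps^2|A| .
\]
Sum over the classes, apply Pinsker's inequality, and let $R\to\infty$ using \eqref{eq:local}. This yields $\sqrt{v(\tau)}\le\eps+\sqrt{\ell^D\tau+2\eps^2}$. Now let $\tau\to0$ and then $\eps\to0$.

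(b)$\Rightarrow$(c). By Lemma~\ref{lem:glue}, \eqref{eq:exact} and \eqref{eq:local}, the upper limit is at most $T^{-1/2}+4v(\tau)^{1/4}$ for every $\tau\in(0,T]$.

(c)$\Rightarrow$(d). The $L^1$ distance from $X_i$ to the $W$-measurable functions does not depend on $i$. By (c) it is at most $T^{-1/2}$ for every $T$. So $X_0$ is a function of $W$, and translation invariance gives the other coordinates.

The implication (d)$\Rightarrow$(e) is immediate, and (e)$\Rightarrow$(a) was recalled above.

Finally, apply the two information bounds conditionally on $X_{\Lambda^c}$, for a cube $\Lambda\ni0$:
\[
v(\tau)\le\Var\E[X_0\mid X_{\Lambda^c},Y_\Lambda(\tau)]\le\Var\E[X_0\mid X_{\Lambda^c}]+\tau|\Lambda| .
\]
If the tail is trivial, the last variance tends to zero as $\Lambda$ grows, and (b) follows.
\end{proof}

In particular, the theorem covers every translation-invariant pure phase of a ferromagnetic interaction (Example~\ref{ex:gibbs}). Ergodicity alone would not suffice. The field on $\Z^2$ whose rows are constant, with independent uniform signs, is ferromagnetic and ergodic but has zero entropy.

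\begin{corollary}\label{cor:one}
Let $\rho$ satisfy the equivalent conditions of Theorem~\ref{thm:lattice}, and let $\eps>0$. There are $R,T,n,J$, depending on $\rho$ and $\eps$, for which the following holds. Solve \eqref{eq:system} using the translates of $\Lambda_R$ in a cubic window of one configuration drawn from $\rho$. Let $\hat X_i$ be the average of $\hat F^\Lambda_i(W)$ over the translates $\Lambda$ of $\Lambda_R$ that contain $i$. Almost surely, for all large enough windows, $\hat X$ can be coupled with a fresh sample $X\sim\rho$ so that $\E|\hat X_i-X_i|\le\eps$ for all $i$.
\end{corollary}

\begin{proof}
Choose $T$ and $R$ so that the average in (c) is at most $\eps/2$. By translation invariance and the triangle inequality, the same bound holds at each site for the average of the exact generators. The field is ergodic by (e), so the empirical moments converge almost surely. Lemma~\ref{lem:finite} with accuracy $\eps/2$ completes the proof.
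\end{proof}

\section{Error Estimation without a Known Geometry}\label{sec:free}

Lemma~\ref{lem:glue} controls an average over the cluster. This suffices for a cube, most of whose sites are far from its boundary. On an expander, most of a small cluster lies at its boundary, and we need an estimate for a single coordinate. We also need to find the clusters from the data.

Let $C_{ij}=\Cov(X_i,X_j)$ and $\chi_i=\sum_jC_{ij}$. The \emph{susceptibility} of $\rho$ is
\[
\chi(\rho)=\frac1d\Var\Big(\sum_iX_i\Big)=\frac1d\sum_i\chi_i .
\]
For $h\in\R$ let $\rho^h\propto e^{h\sum_ix_i}\rho$. Its \emph{magnetization} is $\mu(h)=d^{-1}\E_{\rho^h}\sum_iX_i$, and $\mu'(h)=\chi(\rho^h)$.

\begin{assumption}\label{ass:reg}
The law $\rho$ is \emph{$(\chi,\delta)$-regular}: there is $h\in\R$ with $\chi(\rho^h)\le\chi$ and $|\mu(h)-\mu(0)|\le\delta$.
\end{assumption}

Bounded susceptibility is the case $h=0$, $\delta=0$. If $|\mu(h_0)-\mu(0)|\le\delta$ for a single $h_0\ne0$ of either sign, the mean value theorem gives the assumption with $\chi=\delta/|h_0|$. It therefore fails only when the magnetization is steep on both sides of zero. Examples are given in Appendix~\ref{app:examples}.

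\begin{theorem}\label{thm:learn}
Let $\chi\ge1$ and $\eps\in(0,1)$. There are constants $k,K$ and parameters for Algorithm~\ref{alg}, depending only on $\chi$ and $\eps$, with the following property. Let $d\ge2$, let $\rho$ be a ferromagnetic law on $[-1,1]^d$, and take $N=\lceil K\log d\rceil$. With probability at least $1-1/d$:
\begin{enumerate}
\item[(i)] If $\chi(\rho)\le\chi$, the covariance rule gives $\Wb(\rho,\hat\rho)\le\eps$. Training takes $O(d^2\log d)$ arithmetic operations.
\item[(ii)] If $\rho$ is $(\chi,\delta)$-regular, the comparison rule gives $\Wb(\rho,\hat\rho)\le\eps+6\delta$. Training takes $O(d^{2k}\log d)$ arithmetic operations.
\end{enumerate}
The selected clusters have at most $k$ elements, and each new sample costs $O(d)$ operations. The implied constants depend only on $\chi$ and $\eps$.
\end{theorem}

\subsection{Influence of the Noise on the Output}

Let $f$ be a continuously differentiable function of Brownian paths $W_1,\dots,W_d$ on $[0,\tau]$, with bounded derivative. Write $\nabla_jf\in L^2[0,\tau]$ for its gradient along the perturbations $W_j\mapsto W_j+\int_0^\cdot u$. The \emph{influence} of coordinate $j$ on $f$ is $I_j(f)=\E\|\nabla_jf\|_{L^2}$.

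Given $S\subseteq[d]$ and $\tau\le T$, the \emph{two-stage flow} observes the coordinates in $S$ during $[0,\tau]$ and the others during $[\tau,2\tau]$. Formally, put $t_j(r)=\min(r,\tau)$ for $j\in S$ and $t_j(r)=(r-\tau)^+$ otherwise, and solve
\begin{equation}\label{eq:two}
\tilde Y_j(r)=y_j+W_j(t_j(r))+\int_0^r m_j\big(\mathbf t(r'),\tilde Y(r')\big)\,\dd t_j(r').
\end{equation}
As in \eqref{eq:innov}, for $y=0$ the solution has the law of $\big(t_j(r)X_j+B_j(t_j(r))\big)_j$. In particular $\tilde Y(2\tau)$ has the law of $Y(\tau)$. For $S=[d]$ this is the ordinary reverse flow.

\begin{lemma}\label{lem:infl}
Let $\rho$ be ferromagnetic, take $y=0$, and put $f_i=m_i(\tau,\tilde Y(2\tau))$. Then $I_j(f_i)\le\sqrt T\,C_{ij}$ for all $i$ and $j$.
\end{lemma}

\begin{proof}
The drift is smooth with bounded derivatives, so the solution is continuously differentiable in $(y,W)$, with bounded derivative. Let $\Phi(r,r')$ be the Jacobian of the flow from time $r$ to time $r'$. It solves a linear equation with the nonnegative coefficient matrix $\operatorname{diag}(\dot{\mathbf t})\Sigma$. Hence $\Phi\ge\mathrm{Id}$ entrywise, and
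\[
0\le\Phi(r,2\tau)\le\Phi(r,2\tau)\Phi(0,r)=\Phi(0,2\tau).
\]
Write $\Sigma^*=\Sigma(\tau,\tilde Y(2\tau))$ and $Q=\Sigma^*\Phi(0,2\tau)$. Each value of $\nabla_jf_i$ has the form $[\Sigma^*\Phi(r,2\tau)]_{ij}$, so it lies in $[0,Q_{ij}]$. Thus $\|\nabla_jf_i\|_{L^2}\le\sqrt T\,Q_{ij}$.

For a general starting point $y$, the argument for (P2) gives $\E\,m(\tau,\tilde Y(2\tau))=m(0,y)$. Differentiating at $y=0$ gives $\E Q=C$.
\end{proof}

The next lemma, proved in Appendix~\ref{app:junta}, approximates a function of bounded total influence by a Lipschitz function of its influential coordinates.

\begin{lemma}\label{lem:junta}
For $I\ge1$ and $\eps\in(0,1)$ put $\sigma=\eps/(6I)$ and $\kappa(I,\eps)=(\sigma\eps^2/(4I))^{2/\sigma^2}$. Let $f$ be as above, with $|f|\le1$ and $\sum_jI_j(f)\le I$. Suppose that $I_j(f)\le\kappa(I,\eps)$ for all $j\notin A$. Then there is a function $g$ of $W_A$ such that $\E|f-g|\le\eps$ and
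\[
\Big|g\Big(w+\int_0^\cdot u\Big)-g(w)\Big|\le\sigma^{-1}\|u\|_{L^2}\qquad\text{for all $w$ and $u$.}
\]
\end{lemma}

\subsection{Agreement of the Cluster Generators}

Write $F=F^{[d]}$ for the generator of the whole system.

\begin{proposition}\label{prop:agree}
Let $\chi\ge1$, $\eps\in(0,1)$ and $T=\eps^{-2}$. There are $L$ and $\theta>0$, depending only on $\chi$ and $\eps$, such that the following holds for every $(\chi,\delta)$-regular ferromagnetic law. There are sets $S_i^*\ni i$ of size at most $k=(L+1)^2$, and numbers $a_i$ with $d^{-1}\sum_ia_i\le9\eps+2\delta$, for which
\begin{equation}\label{eq:agree}
\E\,|F_i^S(W)-F_i(W)|\le a_i\qquad\text{for every }S\supseteq S_i^* .
\end{equation}
If $\chi(\rho)\le\chi$, we may take $\delta=0$. In that case the covariance rule gives $S_i\supseteq S_i^*$ whenever all empirical covariances are within $\theta/4$ of the true ones.
\end{proposition}

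\begin{proof}
Define successively
\begin{gather*}
K_1=\frac\chi\eps,\qquad \sigma=\frac{\eps}{6\sqrt TK_1},\qquad \theta_1=\frac{\kappa(\sqrt TK_1,\eps)}{\sqrt T},\qquad \eta=\frac{\sigma^2\eps^2\theta_1}{4TK_1},\\
K_2=\frac{K_1^2}{\theta_1^2},\qquad \theta=\min\Big\{\theta_1,\frac{\kappa(\sqrt TK_2,\eta)}{\sqrt T}\Big\},\qquad L=\Big\lceil\frac{2K_2}\theta\Big\rceil .
\end{gather*}
In Steps 1--4 we assume that $\chi(\rho)\le\chi$.

\emph{Step 1: good coordinates.} Let $A_i=\{j:C_{ij}>\theta_1\}$. Call $i$ \emph{good} if $\chi_i\le K_1$ and $\chi_j\le K_2$ for all $j\in A_i$. By Markov's inequality, at most $\eps d$ coordinates have $\chi_i>K_1$, and at most $\chi d/K_2$ have $\chi_j>K_2$. For any $j$, the set $V=\{i:\chi_i\le K_1,\ C_{ij}>\theta_1\}$ satisfies
\[
|V|\theta_1\le\Cov\Big(X_j,\sum_{i\in V}X_i\Big)\le\Big(\Var\sum_{i\in V}X_i\Big)^{1/2}\le\sqrt{|V|K_1}.
\]
So $|V|\le K_1/\theta_1^2$. The number of coordinates that are not good is therefore at most $\eps d+(\chi d/K_2)(K_1/\theta_1^2)=2\eps d$. For these we take $S_i^*=\{i\}$ and $a_i=2$. For good $i$ we take
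\[
S_i^*=\{i\}\cup A_i\cup\bigcup_{j\in A_i}\{l:C_{jl}>\theta\}.
\]
Here $|A_i|\le K_1/\theta_1\le L$, and each set in the last union has at most $L$ elements. Thus $|S_i^*|\le k$.

\emph{Step 2: the score error near a good coordinate.} Let $i$ be good, $S\supseteq S_i^*$, $j\in A_i$ and $\tau\le T$. Run the two-stage flow that observes $S$ first. By Lemmas~\ref{lem:infl} and~\ref{lem:junta}, $f_j$ is within $\eta$ in $L^1$ of a function of $W_S$. Hence $\E|f_j-\E[f_j\mid W_S]|\le2\eta$. The noise $W_S$ drives exactly the first stage, so the martingale property gives $\E[f_j\mid W_S]=m^S_j(\tau,\tilde Y_S(2\tau))$. The difference $f_j-\E[f_j\mid W_S]$ thus has the law of $e_j^S(\tau)$. Since $|e^S_j|\le2$, we obtain $\E|e_j^S(\tau)|^2\le4\eta$.

\emph{Step 3: stability at a good coordinate.} Apply Lemma~\ref{lem:infl} to the ordinary flow of the ferromagnet $\rho^S$, whose covariances are the same numbers $C_{ij}$. Lemma~\ref{lem:junta} gives a $\sigma^{-1}$-Lipschitz function $g$ of the paths in $A_i$ with $\E|F_i^S-g|\le\eps$. This bound applies at both $W_S$ and $W^S$, since each is a Brownian motion. By \eqref{eq:WS} and Step 2,
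\[
\E|F_i^S(W)-F_i^S(W^S)|\le2\eps+\frac1\sigma\Big(\sum_{j\in A_i}\E\int_0^T|e_j^S|^2\Big)^{1/2}\le2\eps+\frac1\sigma\Big(\frac{4\eta TK_1}{\theta_1}\Big)^{1/2}=3\eps .
\]
By \eqref{eq:exact}, both $F_i^S(W^S)$ and $F_i(W)$ are within $\eps$ of $X_i$ in $L^1$. This proves \eqref{eq:agree} with $a_i=5\eps$. The average of all the $a_i$ is at most $9\eps$.

\emph{Step 4: the covariance rule.} Suppose that $\chi_j\le K_2$. Every $l$ with $C_{jl}>\theta$ has empirical covariance above $3\theta/4$. Every index with empirical covariance above $3\theta/4$ has true covariance above $\theta/2$, and there are at most $L$ such indices. Hence $\{l:C_{jl}>\theta\}\subseteq\hat A_j$. Applying this to a good $i$ and to each $j\in A_i$ gives $S_i^*\subseteq S_i$.

\emph{Step 5: removing the external field.} In general, take $h$ from Assumption~\ref{ass:reg} and apply Steps 1--3 to $\rho^h$. Denote its cluster generators by $F^{h,S}$. Assume that $h\ge0$; the other case is symmetric. The denoisers of the $S$-marginals of $\rho^h$ and $\rho$ are the $S$-coordinates of the increasing map $m(\tau\one_S,\cdot)$, evaluated at $(y,0)+h\one$ and at $(y,0)$ respectively. The first therefore dominates the second, and (P1) gives $F^{h,S}(W)\ge F^S(W)$. It follows that
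\[
\E|F_i^{h,S}(W)-F_i^S(W)|=\E_{\rho^h}X_i-\E_\rho X_i=:\delta_i
\]
for every $S\ni i$, including $S=[d]$. The average of the $\delta_i$ is at most $\delta$. Adding $2\delta_i$ to the bound for $\rho^h$ proves \eqref{eq:agree}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We prove the bounds with $35\eps$ in place of $\eps$, which suffices. Take $T,L,\theta,k$ from Proposition~\ref{prop:agree}. Take $n,J,q,\zeta$ from Lemma~\ref{lem:finite}, for clusters of size $2k$ and accuracy $\eps$. Only polynomially many moments and pairs of clusters are involved. By Hoeffding's inequality and a union bound, for large $K$ the following hold together with probability at least $1-1/d$:
\begin{itemize}
\item all empirical moments of degree at most $q$ are within $\zeta$ of the true ones;
\item all empirical covariances are within $\theta/4$ of the true ones;
\item each average $\hat\Gamma_i$ used by the comparison rule is within $\eps$ of its expectation over the noise.
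\end{itemize}
On this event, $\E|\hat F_i^S-F_i^S|\le\eps$ whenever $i\in S$ and $|S|\le2k$. We couple $\hat X$ with a fresh $X\sim\rho$ by driving the sampler with the noise $W$ of \eqref{eq:innov}. Recall that $\E|F_i(W)-X_i|\le\eps$.

In case (i) we have $S_i\supseteq S_i^*$. Thus $\E|\hat X_i-X_i|\le a_i+2\eps$, which averages to at most $11\eps$.

In case (ii), each $\hat\Gamma_i(S,S')$ is within $3\eps$ of $\E|F_i^S-F_i^{S'}|$. By \eqref{eq:agree}, the objective of the comparison rule at $S_i^*$ is at most $2a_i+3\eps$. The same bound holds at the minimizer $S_i$. Taking $S'=S_i^*$ gives
\[
\E|F_i^{S_i}-F_i^{S_i\cup S_i^*}|\le2a_i+6\eps .
\]
Another application of \eqref{eq:agree} yields $\E|\hat X_i-X_i|\le3a_i+8\eps$, which averages to at most $35\eps+6\delta$.

The empirical covariance matrix costs $O(Nd^2)$ operations. Training one cluster, or evaluating one $\hat\Gamma_i$, costs $O(N)$. The comparison rule examines $O(d^{2k})$ triples $(i,S,S')$. Running \eqref{eq:euler} on one cluster costs $O(1)$.
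\end{proof}

The following proposition shows that the order of the sample size is optimal. It also shows that a guarantee based on moments of fixed order and precision needs some hypothesis beyond Assumption~\ref{ass:ferro}. The proof is in Appendix~\ref{app:limits}.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[(i)] Let $d$ be even and $N\le\frac12\log_2(d/2)$. For every estimator based on $N$ samples, there is a ferromagnetic law on $\{\pm1\}^d$ of susceptibility $2$ for which $\Wb(\rho,\hat\rho)\le1/10$ has probability $o(1)$ as $d\to\infty$.
\item[(ii)] For all $q$ and $\zeta>0$ there are $d$ and ferromagnetic laws $\rho,\rho'$ on $\{\pm1\}^d$ whose moments of degree at most $q$ differ by at most $\zeta$, while $\Wb(\rho,\rho')\ge1/2$.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:concl}

Linear systems on clusters of bounded size can generate strongly coupled ferromagnets with bounded spins, provided that the clusters run separate diffusions and share their noise. For translation-invariant lattice fields, the exact condition is completely positive entropy. Without a geometry, a condition on the magnetization curve gives the optimal order $\log d$ of the sample size, together with polynomial running time.

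The results have three limitations. Theorem~\ref{thm:lattice} gives no rate, and the cluster size in Theorem~\ref{thm:learn} is doubly exponential in a power of $\chi/\eps$, so we do not justify the two-variable clusters used in practice. The hypotheses exclude mixtures of macroscopically different phases. Finally, the guarantees concern the shared-noise sampler, and we make no claim about a single reverse SDE driven by local scores.

\appendix

\section{Proof of Lemma~\ref{lem:finite}}\label{app:finite}

Write $m$ and $m'$ for the exact denoisers of $\nu=\rho^S$ and $\hat\nu$. Let $Y'$ be the observation process \eqref{eq:obs} for $\hat\nu$. For $r\in[\tau_l,\tau_{l+1})$ put $l(r)=l$, and define the path functional
\[
\mathcal R(y)=\int_0^T\big|\hat m_{l(r)}(y(\tau_{l(r)}))-m(r,y(r))\big|\,\dd r+\big|\hat m_J(y(T))-m(T,y(T))\big| .
\]
Let $\hat Y$ be the continuous interpolation of \eqref{eq:euler} with piecewise constant drift. Since $m$ is $k$-Lipschitz, Gr\"onwall's inequality gives $|\hat F^S-F^S|\le ke^{kT}\mathcal R(\hat Y)$. Both $\hat Y$ and $Y'$ have drifts bounded by $\sqrt k$. By Girsanov's theorem and Cauchy--Schwarz,
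\[
\E\,\mathcal R(\hat Y)\le e^{2kT}\big(\E\,\mathcal R(Y')^2\big)^{1/2}.
\]
It therefore suffices to make the following three errors uniformly small along $Y'$.

\emph{Projection.} The system \eqref{eq:system} computes the orthogonal projection of $m'(\tau_l,\cdot)$ onto polynomials of degree at most $n$, under the law of $Y'(\tau_l)$. Since $|y-\tau x|^2\ge|y|^2/2-k\tau^2$, this law has density at most $2^{k/2}e^{kT/2}$ relative to $N(0,2\tau_l\mathrm{Id})$. Under the latter measure, Hermite truncation has squared error at most $2\tau_l\E\|\nabla m'\|_{\mathrm{HS}}^2/n\le2Tk^2/n$. Clipping can only reduce the error, so
\[
\E|\hat m_l(Y'(\tau_l))-m'(\tau_l,Y'(\tau_l))|^2\le2^{k/2}e^{kT/2}\cdot2Tk^2/n .
\]
For $l=0$ the error is zero.

\emph{Time step.} The process $m'(r,Y'(r))$ is a martingale bounded by $\sqrt k$. Orthogonality of its increments gives
\[
\int_0^T\E\big|m'(r,Y'(r))-m'(\tau_{l(r)},Y'(\tau_{l(r)}))\big|^2\dd r\le kT/J .
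\]

\emph{Moments.} Let $Z$ be the $\nu$-integral of the left side of \eqref{eq:hermite}, and let $Z_j$ be the same integral with an extra factor $x_j$. Define $Z'$ and $Z_j'$ from $\hat\nu$ in the same way. Then $m_j=Z_j/Z$, and $Y'(\tau)$ has density $Z'$ relative to $\gamma=N(0,\tau\mathrm{Id})$. The identity $Z'(m'_j-m_j)=(Z'_j-Z_j)-m_j(Z'-Z)$ gives
\[
\E|m_j'-m_j|(\tau,Y'(\tau))\le\|Z_j'-Z_j\|_{L^2(\gamma)}+\|Z'-Z\|_{L^2(\gamma)} .
\]
The $H_\alpha$ are orthogonal in $L^2(\gamma)$, with squared norms $\alpha!\,\tau^{|\alpha|}$. Each of the two squared norms on the right is therefore at most $\zeta^2e^{kT}+4\sum_{p\ge q}(kT)^p/p!$. Since $|m'_j-m_j|\le2$, this also controls the mean square error.

Taking $n,J,q$ large and $\zeta$ small proves the lemma. \qed

\section{Examples for Assumptions~\ref{ass:ferro} and~\ref{ass:reg}}\label{app:examples}

\begin{example}
A law is MTP$_2$ if it has a density $p$, relative to a product measure, with $p(x\vee x')p(x\wedge x')\ge p(x)p(x')$. This condition is preserved by the tilts $\rho_{\mathbf t,y}$, and it implies nonnegative covariances by the FKG inequality \cite{FKG,KR}. It holds for
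\[
\rho(\dd x)\propto\exp\Big(\sum_{i<j}\beta_{ij}x_ix_j\Big)\prod_i\nu_i(\dd x_i),\qquad\beta_{ij}\ge0,
\]
with arbitrary laws $\nu_i$ on $[-1,1]$. After rescaling, this includes the Ginzburg--Landau densities of \cite{KOP} at every temperature and coupling strength. Since marginals are allowed, the model may also have hidden variables.
\end{example}

\begin{example}\label{ex:gibbs}
Call a lattice interaction ferromagnetic if its finite-volume Gibbs measures are MTP$_2$ for every boundary condition. A pure phase, that is, an extremal Gibbs state, has a trivial tail and is a limit of such measures \cite[Chapter~7]{Georgii}. If it is translation invariant, all five statements of Theorem~\ref{thm:lattice} hold for it.
\end{example}

\begin{example}
For every ferromagnet, $\int_\R\chi(\rho^h)\,\dd h=\int_\R\mu'(h)\,\dd h\le2$. Theorem~\ref{thm:learn}(i) therefore applies to $\rho^h$ for all $h$ outside a set of Lebesgue measure at most $2/\chi$. This bound does not depend on the dimension, the temperature or the graph.
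\end{example}

\begin{example}
Consider a homogeneous nearest-neighbor Ising or Ginzburg--Landau ferromagnet on cubes in $\Z^D$, with boundary spins $+1$, at any fixed positive temperature. Let $c_r(h)$ be the mean of the central spin of $\Lambda_r$ in the added field $h$. It is continuous in $h$. By the FKG inequality, means decrease as the domain grows, so $c_r(0)$ decreases to a limit $c$.

Given $\delta>0$, choose $r$ and then $h_0>0$ with $c_r(h_0)\le c+\delta/2$. On every sufficiently large cube, the same monotonicity gives $\mu(0)\ge c$ and $\mu(h_0)\le c+\delta$. On the remaining cubes we use $\chi(\rho)\le d$. Hence these laws are $(\chi,\delta)$-regular with $\chi$ independent of the cube. This includes the critical temperature.
\end{example}

\section{Proof of Lemma~\ref{lem:junta}}\label{app:junta}

Let $\phi\in(0,\pi/2)$ satisfy $\sin\phi=\sigma$. Define $Pf(w)=\E f(w\cos\phi+W'\sin\phi)$, where $W'$ is a Brownian motion, and set $g=\E[P^2f\mid W_A]$. Gaussian integration by parts gives $\|\nabla Pf\|_{L^2}\le\cot\phi\le1/\sigma$ at every point. Averaging preserves this bound, which proves the Lipschitz property of $g$.

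Differentiate $f(W\cos\alpha+W'\sin\alpha)$ in $\alpha$, with $W$ and $W'$ independent. The argument and its derivative are independent Brownian motions. Hence
\[
\E|f-Pf|\le\phi\sqrt{2/\pi}\ \E\|\nabla f\|_{L^2}\le\sqrt{\pi/2}\ \sigma I .
\]
Since $P$ is a contraction in $L^1$, we get $\E|f-P^2f|\le3\sigma I=\eps/2$.

Let $u_j=\|\nabla_jPf\|_{L^2}$. The relation $\nabla_jP=\cos\phi\,P\nabla_j$ gives $\E u_j\le I_j(f)$ and $\|\nabla_jP^2f\|_{L^2}\le Pu_j$. We also have $u_j\le1/\sigma$. Apply the Gaussian Poincar\'e inequality in the coordinates outside $A$, and then Nelson's hypercontractive inequality with $p=2-\sigma^2$:
\[
\E|P^2f-g|^2\le\sum_{j\notin A}\E(Pu_j)^2\le\sum_{j\notin A}(\E u_j^p)^{2/p}\le\frac1\sigma\sum_{j\notin A}I_j(f)^{1+\sigma^2/2}\le\frac I\sigma\,\kappa(I,\eps)^{\sigma^2/2}=\frac{\eps^2}4 .
\]
The third inequality uses $\E u_j^p\le\sigma^{1-p}I_j(f)$, $\;2(p-1)/p\le1$ and $2/p\ge1+\sigma^2/2$. Adding the two errors gives $\E|f-g|\le\eps$. \qed

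\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

(i) Let $p=d/2$. For a perfect matching $\pi$ between the two halves of $[d]$, let $\rho_\pi$ be uniform on the sign vectors that agree across every edge of $\pi$. This law is ferromagnetic and has susceptibility $2$. Testing against the function $\sum_{\{i,j\}\in\pi}|x_i-x_j|$ gives $\Wb(\rho_\pi,\rho_{\pi'})\ge|\pi\setminus\pi'|/d$. Two matchings whose laws are both within $1/10$ of a given output thus differ in at most $0.4p$ edges. So each output succeeds for at most $2^pp^{0.4p}$ matchings.

There are $2^{2pN}$ data sets, and each has probability at most $2^{-pN}$ under every $\rho_\pi$. Conditionally on the internal randomness of the estimator, the success probability averaged over $\pi$ is at most
\[
\frac{2^{pN}\,2^p\,p^{0.4p}}{p!}\le(2e)^p\,p^{-0.1p}\longrightarrow0 .
\]

(ii) Take a $z$-ary tree of depth $2K$ whose root has spin $+1$, and let $\lambda=2^{-1/K}$. Along a \emph{noisy} edge the spin flips with probability $(1-\lambda)/2$, independently of the other edges. Along any other edge it is copied. Let $\rho$ be the law of the $d=z^{2K}$ leaves when the edges entering odd levels are noisy, and let $\rho'$ be the law when those entering even levels are noisy. Both are marginals of MTP$_2$ laws.

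For a set $A$ of at most $q$ leaves, let $n_\ell$ count the vertices at level $\ell$ whose subtree contains an odd number of leaves from $A$. The expectation of $\prod_{i\in A}x_i$ is $\lambda$ raised to the sum of $n_\ell$ over the noisy levels. The sequence $n_\ell$ is nondecreasing and bounded by $q$, so its sums over odd and even levels differ by at most $q$. The moments therefore differ by at most $1-\lambda^q\le q/K$. We choose $K\ge q/\zeta$.

Let $\Pi_\ell$ be the orthogonal projection of $\R^d$ that averages over the leaves below each vertex of level $\ell$. As $z\to\infty$, this average converges in $L^2$ to the spin of the vertex, multiplied by one factor $\lambda$ for each deeper noisy level. Hence $d^{-1}\E|(\Pi_\ell-\Pi_{\ell-1})X|^2\to0$ when level $\ell$ is not noisy, and the overall average tends to $1/2$. Every level is noiseless in one of the two models. By orthogonality of the projections $\Pi_\ell-\Pi_{\ell-1}$ and Cauchy--Schwarz, $d^{-1}\E\langle X,X'\rangle\to1/4$ uniformly over couplings. Since $|x_i-x_i'|=1-x_ix_i'$, we conclude that $\Wb(\rho,\rho')\to3/4$. \qed

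\end{document}
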